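# A Short Proof of Asymptotic Normality for the Functional Varying-Coefficient Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the limit theory for the iterative estimator of Li, Huang and Zhu (2017) in the functional varying-coefficient single-index model. We assume bounded covariates, an index density bounded away from zero, standard smoothness, identifiability and grid conditions, and a starting value near the truth. The bandwidths are nonrandom, and the index bandwidth $h$ satisfies $nh^4\to\infty$ and $nh^6\to0$. One Taylor expansion shows that the algorithm is a perturbed Gauss–Seidel iteration for a finite-dimensional linear system. This gives the limit laws of the index, the link and the coefficient functions, with dependence allowed between the two groups of covariates. The published formulas follow for an asymptotically uniform grid under an orthogonality condition, with the coefficient functions undersmoothed if the end points are included. The published covariance of the coefficient functions is incorrect without that condition, unless the individual curves integrate to zero.

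**Keywords:** Functional data analysis; Gauss–Seidel iteration; Single index model; Varying-coefficient model

## 1 Introduction

This paper gives an elementary derivation of the large-sample behavior of the estimator that Li, Huang and Zhu (2017), henceforth LHZ, proposed for the model

$$
y_{ij}(s)=X_i^T\alpha_j(s)+g_j(Z_i^T\beta_j)+\eta_{ij}(s)+\varepsilon_{ij}(s),\qquad j=1,\dots,J. \tag{1}
$$

Subjects $i=1,\dots,n$ are observed at common points $s_1,\dots,s_M$ of $[0,1]$. The covariates are $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$, with $q\ge2$, and $|\beta_j|=1$. The individual curves $\eta_{ij}$ have covariance $R_{jj'}(s,t)$, and the $\varepsilon_{ij}$ are measurement errors. The main result of LHZ, their Theorem 1, gives Gaussian limits for the estimates of $\beta_j$, $g_j$ and $\alpha_j(\cdot)$.

When $g_j\equiv0$, model (1) is the varying-coefficient model of Zhu, Li and Kong (2012). We borrow their use of asymptotic equicontinuity to remove the smoothing in $s$.

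When $\alpha_j\equiv0$, the algorithm is the refined minimum average variance estimator of Xia et al. (2002). The closest earlier proofs are those of Xia (2006) and Jiang and Wang (2011). They expand the kernel estimates, the score and the inverse of a nearly singular matrix, and obtain a recursion that halves the error at each step. The idea of studying such a recursion is theirs. For scalar responses with both components present, see Carroll et al. (1997) and Xia and Härdle (2006). The bias caused by alternating between a linear fit and a smoother is known from Rice (1986) and Opsomer and Ruppert (1999).

Our proof is shortened in three ways.

(i) The algorithm is treated as a map on $p+q-1$ coordinates. After one direction is rescaled, the matrix in the index update has an invertible limit, so its inverse needs no expansion.

(ii) A single Taylor formula serves all the steps, and every product of estimation errors is bounded by the Cauchy–Schwarz inequality. We use no U-statistic theory and no uniform convergence theorem for kernel regression. Conditions on the distribution of the index are needed only at the true $\beta_j$.

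(iii) The linearized map is a Gauss–Seidel sweep. The classical energy identity for such sweeps (Reich, 1949; Ostrowski, 1954) shows that it contracts.

Two qualifications are needed. First, Assumptions (1)–(9) of LHZ and their proof are in a supplement that was not available to us. We therefore state our own assumptions, modeled on Zhu, Li and Kong (2012) and the single-index literature, and we cannot assert that the two lists agree. Second, the published formulas do not hold for general covariates. Under our assumptions we prove a general theorem, and then deduce the published statement under an orthogonality condition that is necessary outside a degenerate case.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains the assumptions and all proofs.

## 2 The Estimation Procedure

Each response is fitted separately, so we suppress $j$ where possible. Write $b$ and $h$ for the bandwidths $h_{j1}$ and $h_{j2}$ of LHZ, and $K$ for the kernel. Let $w_m(s)$ be the scalar local linear weights at $s$ for the grid and the bandwidth $b$. Put $\bar y_i=M^{-1}\sum_m y_i(s_m)$ and $\hat\Gamma=n^{-1}\sum_iX_iX_i^T$.

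The current coefficient function enters the next update only through $\theta=M^{-1}\sum_m\alpha(s_m)$. Given $(\theta,\beta)$, define

$$
r_i=\bar y_i-X_i^T\theta,\qquad t_{ki}=\frac{(Z_i-Z_k)^T\beta}{h},\qquad W_{ki}=\frac{K(t_{ki})}{\sum_lK(t_{kl})},\qquad \langle a\rangle_k=\sum_iW_{ki}a_{ki}.
$$

Inside the brackets, symbols without a subscript carry the running index $i$. One *sweep* consists of four steps.

**Step 1.** For each $k$, let $(c_k,d_k)$ minimize $\langle(r-c-hdt)^2\rangle_k$. With an additional center $Z_0=z$, the link estimate at $z^T\beta$ is $c_0$.

**Step 2.** Set

$$
\alpha^+(s)=\hat\Gamma^{-1}n^{-1}\sum_iX_i\Big\{\sum_mw_m(s)y_i(s_m)-c_i\Big\}. \tag{2}
$$

Let $\theta^+$ be the grid average of $\alpha^+$, and put $r_i^+=\bar y_i-X_i^T\theta^+$.

**Step 3.** Let $\beta'$ minimize $\sum_k\langle\{r^+-c_k-d_k(Z-Z_k)^T\beta'\}^2\rangle_k$.

**Step 4.** Set $\beta^+=\beta'/|\beta'|$.

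These are exactly the updates (6)–(11) of LHZ. In Steps 1 and 3, summing squares over the grid is equivalent to averaging the responses first. In Step 2, the design matrix is the Kronecker product of $\hat\Gamma$ and a $2\times2$ matrix, which gives (2).

The estimates $\hat\alpha,\hat g,\hat\beta$ are the output of $T_n$ sweeps. Here $T_n$ may be random, and $T_n/\log n\to\infty$ in probability. The limit of the iteration, when it exists, is also allowed.

## 3 Asymptotic Properties

Let $\alpha_0,g,\beta_0$ be the true values. Put $U=Z^T\beta_0$, with density $f$ on an interval $I$, and let $\mu_X(u)=E(X\mid U=u)$ and $\mu_Z(u)=E(Z\mid U=u)$. Let the columns of $P$ be an orthonormal basis of $\beta_0^\perp$. Define

$$
V=\dot g(U)P^T\{Z-\mu_Z(U)\},\qquad Q=\begin{pmatrix}X-\mu_X(U)\\V\end{pmatrix},\qquad H=E(QQ^T)=\begin{pmatrix}\Sigma&D\\D^T&A\end{pmatrix}.
$$

Thus $D=E(XV^T)$ and $A=E(VV^T)$. Also put $\Gamma_1=E(XX^T)$, $u_2=\int t^2K$ and $v_0=\int K^2$. With $\pi$ the limiting density of the grid, let $\bar\eta_{ij}=\int\eta_{ij}\pi$, a mean-square integral, and $\sigma^2_{jj'}=E(\bar\eta_{ij}\bar\eta_{ij'})$.

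The smoothing bias in $s$ is $B(s)=\sum_mw_m(s)\alpha_0(s_m)-\alpha_0(s)$, and $\bar B$ is its grid average. Finally, define

$$
\begin{pmatrix}\ell_{\theta}\\ \ell_{\gamma}\end{pmatrix}=H^{-1}Q,\qquad
\begin{pmatrix}B_\theta\\B_\gamma\end{pmatrix}=H^{-1}\begin{pmatrix}\Gamma_1\bar B-\tfrac12u_2h^2E\{X\ddot g(U)\}\\0\end{pmatrix}.
$$

Assumptions (A1)–(A7) are listed in the Appendix. In brief, the covariates are bounded and independent of the errors, $f$ is bounded below, and $H$ is nonsingular. The model is smooth, the grid is dense enough, and the start is near the truth. The bandwidths satisfy $b=O(h)$, $nh^4\to\infty$ and $nh^6\to0$, which allows $h\asymp n^{-1/5}$.

**Theorem 1.** *Under (A1)–(A7), the following hold for each $j$.*

*(i) The index estimate satisfies*

$$
\hat\beta-\beta_0-PB_\gamma=n^{-1}\sum_iP\ell_{\gamma i}\bar\eta_i+o_p(n^{-1/2}).
$$

*(ii) For fixed $z$ with $u=z^T\beta_0$ interior to $I$,*

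$$
\sqrt{nh}\,\Big[\hat g(z^T\hat\beta)-g(u)-\tfrac12u_2h^2\ddot g(u)-\dot g(u)\{z-\mu_Z(u)\}^TPB_\gamma+\mu_X(u)^TB_\theta\Big]\to_dN\Big(0,\frac{v_0\sigma^2_{jj}}{f(u)}\Big).
$$

*(iii) Uniformly in $s\in[0,1]$,*

$$
\hat\alpha(s)-\alpha_0(s)-\{B(s)-\bar B+B_\theta\}=n^{-1}\sum_i\big[\Gamma_1^{-1}X_i\{\eta_i(s)-\bar\eta_i\}+\ell_{\theta i}\bar\eta_i\big]+o_p(n^{-1/2}).
$$

*After multiplication by $\sqrt n$, the left sides of (i) and (iii) converge weakly, jointly over $j$, to a centered Gaussian limit with the covariance of the summands.*

The published form corresponds to the condition

$$
E(X\mid U_j)=0\quad\text{and}\quad E(XV_j^T)=0, \tag{3}
$$

which holds, for example, when $E(X\mid Z)=0$.

**Corollary 1.** *Assume (A1)–(A7), $\pi\equiv1$, and (3) for every $j$. Then $\sigma^2_{jj'}=\iint R_{jj'}$, and the following hold.*

*(i) $\sqrt n(\hat\beta_j-\beta_{j0})_{j\le J}$ is asymptotically centered normal, with covariance blocks*

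$$
\sigma^2_{jj'}\,G_j^+\,E\big[\dot g_j(U_j)\dot g_{j'}(U_{j'})\{Z-\mu_{Zj}(U_j)\}\{Z-\mu_{Zj'}(U_{j'})\}^T\big]\,G_{j'}^+,
$$

*where $G_j^+$ is the Moore–Penrose inverse of $G_j=E\{\dot g_j(U_j)^2\operatorname{Cov}(Z\mid U_j)\}$.*

*(ii) For $z$ and $u$ as in Theorem 1,*

$$
\sqrt{nh}\{\hat g(z^T\hat\beta)-g(u)-\tfrac12u_2h^2\ddot g(u)\}\to_dN(0,v_0\sigma_{jj}^2/f(u)).
$$

*(iii) The process $\sqrt n\{\hat\alpha_j(s)-\alpha_{j0}(s)-\tfrac12u_2b_j^2\ddot\alpha_{j0}(s)\}_{j\le J}$ converges weakly to a centered Gaussian process with covariance $R(s,s')\otimes\Gamma_1^{-1}$. This holds on $[0,1]$ if all $nb_j^4\to0$, and on compact subintervals of $(0,1)$ if all $nb_j^4=O(1)$.*

*Conversely, assume (A1)–(A7), and suppose that $\sigma_{jj}^2>0$ and (3) fails for some $j$. Then the limit in Theorem 1(iii) does not have covariance $R(s,s')\otimes\Gamma_1^{-1}$.*

Parts (i)–(iii) are the conclusions of Theorem 1 of LHZ. Their additional bias term $\Gamma_2$ is built from $E\{X\ddot g(U)\}$ and vanishes under (3). Their vectors $Z_1$ and $Z_2$ in (i) must be read as the same vector, since independent copies would give a zero matrix.

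The restriction on $b$ in (iii) comes from the published centering. At $s=0$ the local linear bias constant is not $u_2$. Theorem 1 uses the exact bias and needs no such restriction.

A simple example illustrates the converse. Let $Z$ be uniform on $[0,1]^2$, with $\beta_0=(1,0)^T$, $g(u)=u$ and $\alpha_0=0$. Let $X$ be an independent Bernoulli$(1/2)$ variable, and let $\eta(s)$ be one standard normal variable, constant in $s$. Theorem 1 gives $\sqrt n\,\hat\alpha(s)\to_dN(0,4)$, as expected for a difference of two group means. The published variance is $2$. In the simulations of LHZ the individual curves integrate to zero, so this discrepancy does not arise there.

If $X$ contains an intercept, $H$ is singular, because a constant can be moved between $\alpha$ and $g$. The index and the other coefficients are still covered.

**Corollary 2.** *Let $X=(1,X_*^T)^T$ and $X^\circ=X_*-EX_*$. Assume (A1)–(A7), with (A4) and (A7) imposed on $X^\circ$ and its coefficients only. Then Theorem 1(i), and Theorem 1(iii) for the coefficients of $X_*$, hold with $X$ replaced by $X^\circ$.*

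## 4 Discussion

The proof rests on one error scale. If the current error is $\Delta$, put $\omega=|\Delta|+h^2+(nh)^{-1/2}$. Fitted values have error of order $\omega$ and fitted slopes have error of order $\omega/h$, so the nonlinear remainders have order $\omega^2/h$. The conditions $nh^6\to0$ and $nh^4\to\infty$ say exactly that the part of this remainder not involving $\Delta$ is $o(n^{-1/2})$.

We do not treat cross-validated bandwidths, unbounded covariates, or index densities that vanish at the boundary. As in LHZ, the accuracy of the starting value is assumed. We also do not prove that the iteration converges for fixed $n$. Instead, all sufficiently late iterates are shown to agree up to $o_p(n^{-1/2})$.

## Appendix

### A.1 Assumptions

The following hold for each $j$. Put $\theta_0=M^{-1}\sum_m\alpha_0(s_m)$.

**(A1)** Subjects are independent and identically distributed. The covariates $(X,Z)$ are bounded and independent of the centered errors $(\eta,\varepsilon)$. The $\varepsilon(s_m)$ are independent over $m$, with uniformly bounded $\nu$th moments for some $\nu\ge2$. The function $R$ is continuous, and each component of $\{X\eta(s):s\in[0,1]\}$ is Donsker.

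**(A2)** The support $I$ of $U$ is a compact interval, on which $f$ is Lipschitz and positive. The conditional means of $X$, $Z$, $ZZ^T$ and $ZX^T$ given $U=u$ are Lipschitz on $I$.

**(A3)** $\ddot\alpha_0$ is continuous and $\ddot g$ is Lipschitz. The kernel is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

**(A4)** $H$ is positive definite.

**(A5)** The grid is nonrandom. For a continuous positive density $\pi$ on $[0,1]$, the fraction of grid points in an interval $I'$ is $\int_{I'}\pi+o(b)$, uniformly over intervals of length at most $b$.

**(A6)** The bandwidths are nonrandom, with $nh^4\to\infty$, $nh^6\to0$, $b=O(h)$ and $Mb^{1+2/\nu}\to\infty$.

**(A7)** The starting values satisfy one of the following:

- (a) $|\theta^{(0)}-\theta_0|+|\beta^{(0)}-\beta_0|=o_p(h)$;
- (b) $\mu_X\equiv0$, $\beta^{(0)}-\beta_0=O_p(n^{-1/2})$ and $\theta^{(0)}-\theta_0=o_p(1)$.

Under (3), case (b) includes the starting conditions of LHZ. The last condition of (A6) follows from (C7) of Zhu, Li and Kong (2012), already with $\nu=2$.

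Quantile grids satisfy (A5). An independent random sample from $\pi$ satisfies it in probability: apply Bernstein's inequality and a union bound to cells of length $\epsilon b$, for each fixed $\epsilon>0$. Such grids are therefore covered by conditioning.

### A.2 Three lemmas

Throughout, $C$ denotes a constant. The first lemma is a standard type of maximal inequality, which we prove for completeness.

**Lemma 1.** *Let $e_1,\dots,e_N$ be independent and centered, and let $\nu\ge2$. Let $a_i$ be nonrandom functions on a ball of radius $\delta$ in $\mathbb R^d$, with $\sup|a_i|+\delta\operatorname{Lip}(a_i)\le\Lambda_i$. Then*

$$
\Big\|\sup_\tau\Big|\sum_ia_i(\tau)e_i\Big|\Big\|_\nu\le C_{d,\nu}\Big(\sum_i\Lambda_i^2\|e_i\|_\nu^2\Big)^{1/2}.
$$

*Proof.* Rescale to $\delta=1$. By symmetrization it suffices to treat $G=\sum_i\varsigma_ia_ie_i$, with independent random signs $\varsigma_i$. Take $\nu'>\max(d,\nu)$. Morrey's inequality states that $\sup|G|^{\nu'}\le C\int(|G|^{\nu'}+|\nabla G|^{\nu'})$. Khintchine's inequality states that $E|\sum\varsigma_ix_i|^{\nu'}\le C(\sum|x_i|^2)^{\nu'/2}$. Applying the second under the integral in the first gives

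$$
E_\varsigma\sup|G|^{\nu'}\le C\Big(\sum_i\Lambda_i^2e_i^2\Big)^{\nu'/2}.
$$

Lower $\nu'$ to $\nu$ by Jensen's inequality, take expectations, and use Minkowski's inequality in $L^{\nu/2}$. ∎

For kernel sums we use the following device, which goes back at least to Nadaraya (1965). If $\chi$ is Lipschitz and vanishes outside $[-1,1]$, and $F_1,F_2$ are probability measures, integration by parts gives

$$
\Big|\int\chi\Big(\frac{v-u}{h}\Big)\,d(F_1-F_2)(v)\Big|\le C_\chi\sup_{|I'|\le2h}|F_1(I')-F_2(I')|, \tag{4}
$$

where the supremum is over intervals.

Write $e_i=M^{-1}\sum_m\{\eta_i(s_m)+\varepsilon_i(s_m)\}$, so that $\bar y_i=X_i^T\theta_0+g(U_i)+e_i$. By (A5) and the continuity of $R$, both $e_i$ and $M^{-1}\sum_m\eta_i(s_m)$ differ from $\bar\eta_i$ by $o(1)$ in $L^2$. In a sum with weights $a_i$ determined by the covariates, either may therefore be replaced by $\bar\eta_i$ at a cost of $o_p\{(\sum a_i^2)^{1/2}\}$.

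**Lemma 2.** *Uniformly on $[0,1]$, $B(s)=O(b^2)$ and*

$$
n^{-1}\sum_{i,m}X_iw_m(s)\{\eta_i(s_m)+\varepsilon_i(s_m)\}=n^{-1}\sum_iX_i\eta_i(s)+o_p(n^{-1/2}).
$$

*Uniformly on $[b,1-b]$, $B(s)=\frac12u_2b^2\ddot\alpha_0(s)+o(b^2)$.*

*Proof.* Put $\tau_m=(s_m-s)/b$. By (4) and (A5), uniformly in $s$,

$$
(Mb)^{-1}\sum_m\tau_m^lK(\tau_m)=\pi(s)\int_{-s/b}^{(1-s)/b}t^lK(t)\,dt+o(1),\qquad 0\le l\le3.
$$

The range of integration contains $[0,1]$ or $[-1,0]$. The $2\times2$ local moment matrix thus has a bounded inverse. It follows that $w_m$ is $O\{(Mb)^{-1}\}$, with Lipschitz constant $O\{(Mb^2)^{-1}\}$. Only $O(Mb)$ of these weights are nonzero on any interval of length $b$. Since the weights reproduce linear functions, Taylor's formula gives both claims about $B$.

The error due to $\eta$ is at most $Cn^{-1/2}$ times the modulus of continuity, at scale $b$, of $n^{-1/2}\sum_iX_i\eta_i(\cdot)$. This modulus is $o_p(1)$ by (A1). For $\varepsilon$, condition on the covariates and apply Lemma 1 on each of $O(1/b)$ intervals of length $b$:

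$$
E\sup_s\Big|n^{-1/2}\sum_{i,m}X_iw_m(s)\varepsilon_i(s_m)\Big|^\nu\le Cb^{-1}(Mb)^{-\nu/2}\to0.\qquad∎
$$

We now turn to smoothing along the index. Write

$$
\beta=P\gamma+(1-|\gamma|^2)^{1/2}\beta_0,\qquad\vartheta=\theta-\theta_0,\qquad\Delta=(\vartheta^T,\gamma^T)^T.
$$

Fix a nonrandom $\delta_n=o(h)$. **All bounds below are uniform over $|\Delta|\le\delta_n$.** Put

$$
\omega=|\Delta|+h^2+(nh)^{-1/2},\qquad \kappa=h+|\gamma|/h,
$$

so that $h\le\kappa\le\omega/h=o(1)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $U_1,\dots,U_n$ is within $h^2$ of the true one with probability at least $1-2e^{-2nh^4}\to1$. We work on this event. Call $k$ *interior* if $U_k$ is at least $2h$ from both ends of $I$. The other indices form a fraction $O(h)$ of the sample.

Write $a_k=\mathcal O(\tau)$ if, uniformly in $k$,

$$
E\Big\{\sup_\Delta|a_k/\tau|^2\ \Big|\ U_1,\dots,U_n\Big\}\le C.
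$$

If $a_k=\mathcal O(\tau)$ and $a_k'=\mathcal O(\tau')$, the Cauchy–Schwarz inequality gives $n^{-1}\sum_k|a_k||a'_k|=O_p(\tau\tau')$. Restricting the sum to non-interior $k$ gains a factor $h$.

**Lemma 3.** *Let $\phi$ and $\psi$ be bounded functions of $(X,Z)$, with $\bar\phi(u)=E(\phi\mid U=u)$ Lipschitz. Let $l\in\{0,1,2\}$.*

*(a) For all $k$, $\langle t^2\rangle_k-\langle t\rangle_k^2\ge1/C$. For interior $k$, $\langle t\rangle_k=O(\kappa)$ and $\langle t^2\rangle_k=u_2+O(\kappa)$.*

*(b) $\langle t^l\{\phi-\bar\phi(U_k)\}\rangle_k=\mathcal O(\kappa)$.*

*(c) $\langle t^l\psi e\rangle_k=\mathcal O\{(nh)^{-1/2}\}$. It differs from its value at $\gamma=0$ by $\mathcal O\{(nh)^{-1/2}\delta_n/h\}$.*

*(d) $n^{-1}\sum_k\phi_k\langle\psi e\rangle_k=n^{-1}\sum_i\bar\phi(U_i)\psi_i\bar\eta_i+o_p(n^{-1/2})$.*

*Parts (a)–(c) also hold at a fixed center $Z_0=z$ with $z^T\beta_0$ interior to $I$.*

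*Proof.* Each $t_{ki}$ has Lipschitz constant $O(1/h)$ in $\gamma$. Hence only pairs with $|U_i-U_k|\le2h$ receive weight, and each index belongs to $O(nh)$ such pairs. Moving $\gamma$ to $0$ and applying (4), we obtain

$$
(nh)^{-1}\sum_i\chi(t_{ki})=f(U_k)\int_{(I-U_k)/h}\chi(t)\,dt+O(\kappa). \tag{5}
$$

The range contains $[0,1]$ or $[-1,0]$, and it contains $[-1,1]$ for interior $k$. This proves (a). It also shows that $W_{ki}t_{ki}^l$ is $O\{(nh)^{-1}\}$, with Lipschitz constant $O\{(nh^2)^{-1}\}$ in $\gamma$.

For (b), moving $\gamma$ to $0$ costs $O(|\gamma|/h)$. At $\gamma=0$ the weights depend only on the $U_i$. The conditional mean is then $O(h)$, and the conditional variance is $O\{(nh)^{-1}\}=O(h^2)$.

Part (c) is Lemma 1 with $\nu=2$, applied given the covariates, first to the weights and then to their increments from $\gamma=0$.

In (d), the left side equals $n^{-1}\sum_i\lambda_i(\gamma)\psi_ie_i$, where $\lambda_i=\sum_kW_{ki}\phi_k$ is bounded and has Lipschitz constant $O(1/h)$. By Lemma 1, setting $\gamma=0$ costs $O_p(n^{-1/2}\delta_n/h)$. At $\gamma=0$ and for interior $i$, (5) and the symmetry of $K$ give $W_{ki}=W_{ik}\{1+O(h)\}$. By (b),

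$$
\lambda_i(0)=\langle\phi\rangle_i+O(h)=\bar\phi(U_i)+\mathcal O(h).
$$

Including the non-interior indices, $n^{-1}\sum_i|\lambda_i(0)-\bar\phi(U_i)|^2=O_p(h)$. Taking the variance given the covariates, we may replace $\lambda_i(0)$ by $\bar\phi(U_i)$, and then $e_i$ by $\bar\eta_i$. ∎

### A.3 One sweep of the algorithm

Write $\doteq$ for equality up to $O_p(|\Delta|^2/h)+o_p(n^{-1/2})$. By (A6), this absorbs every term of order $\omega^2/h$. It also absorbs the replacement of a sample mean by its expectation in any coefficient of a term of order $\omega$. Define

$$
L=\begin{pmatrix}\Gamma_1&0\\D^T&2A\end{pmatrix},\qquad
\xi_n=n^{-1}\sum_iQ_i\bar\eta_i+\begin{pmatrix}\Gamma_1\bar B-\frac12u_2h^2E\{X\ddot g(U)\}\\0\end{pmatrix}.
$$

**Lemma 4.** *With probability tending to one, the sweep is well defined for all $|\Delta|\le\delta_n$, and*

$$
L(\Delta^+-\Delta)\doteq\xi_n-H\Delta. \tag{6}
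$$

*Of (A4), this uses only that $\Gamma_1$ and $A$ are positive definite.*

*Proof.* A subscript $k$ on $g$, its derivatives, $\mu_X$ or $\mu_Z$ denotes evaluation at $U_k$.

*Step 1.* We have $U_i-U_k=ht_{ki}-(Z_i-Z_k)^T(\beta-\beta_0)$. For pairs that receive weight, Taylor's formula gives

$$
\begin{aligned}
\rho_{ki}&:=r_i-g_k-h\dot g_kt_{ki}\\
&=e_i+\tfrac12h^2\ddot g_kt_{ki}^2-\dot g_k(Z_i-Z_k)^TP\gamma-X_i^T\vartheta+O(h^3+h|\gamma|).
\end{aligned} \tag{7}
$$

The errors $\tilde c_k=c_k-g_k$ and $\tilde d_k=h(d_k-\dot g_k)$ are the local least squares coefficients of $\rho$ on $(1,t)$. By Lemma 3(a) and (c),

$$
\tilde c_k=\mathcal O(\omega),\qquad\tilde d_k=\mathcal O(\omega). \tag{8}
$$

The first normal equation is $\tilde c_k=\langle\rho\rangle_k-\tilde d_k\langle t\rangle_k$. For interior $k$, Lemma 3(a) and (b) therefore give

$$
\tilde c_k=\langle e\rangle_k+\tfrac12u_2h^2\ddot g_k+V_k^T\gamma-\mu_{Xk}^T\vartheta+\mathcal O(\omega^2/h). \tag{9}
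$$

For the other $k$ the remainder is $\mathcal O(\omega)$. These contribute $O_p(h\omega)=O_p(\omega^2/h)$ to an average over $k$.

*Step 2.* By (2) and Lemma 2, uniformly in $s$,

$$
\hat\Gamma\{\alpha^+(s)-\alpha_0(s)-B(s)\}=n^{-1}\sum_iX_i\{\eta_i(s)-\tilde c_i\}+o_p(n^{-1/2}). \tag{10}
$$

Average over the grid. Then (8) gives $\vartheta^+=O_p(\omega)$. Now insert (9), use Lemma 3(d) with $\phi=X$ and $\psi=1$, and note that $E\{X\mu_X(U)^T\}=\Gamma_1-\Sigma$. This gives

$$
\Gamma_1\vartheta^+\doteq\Gamma_1\bar B+n^{-1}\sum_i(X_i-\mu_{Xi})\bar\eta_i-\tfrac12u_2h^2E\{X\ddot g(U)\}-D\gamma+(\Gamma_1-\Sigma)\vartheta,
$$

which is the first block of (6).

*Step 3.* Write $\beta'=(1+x_2/h)\beta+Px_1$. Let $\hat\rho_{ki}=\rho_{ki}-\tilde c_k-\tilde d_kt_{ki}$ be the residual from Step 1. Then $x=(x_1^T,x_2)^T$ is the coefficient in the regression, with weights $W_{ki}/n$, of

$$
\hat\rho_{ki}-X_i^T(\vartheta^+-\vartheta)\quad\text{on}\quad d_k\zeta_{ki},\qquad\text{where }\ \zeta_{ki}=\begin{pmatrix}P^T(Z_i-Z_k)\\t_{ki}\end{pmatrix}.
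$$

By (8), $d_k=\dot g_k+\mathcal O(\omega/h)$. By Lemma 3(b),

$$
\langle(Z-Z_k)(Z-Z_k)^T\rangle_k=\operatorname{Cov}(Z\mid U=U_k)+(Z_k-\mu_{Zk})(Z_k-\mu_{Zk})^T+\mathcal O(\kappa).
$$

For interior $k$ we also have $\langle t(Z-Z_k)\rangle_k=\mathcal O(\kappa)$. The Gram matrix is therefore

$$
n^{-1}\sum_kd_k^2\langle\zeta\zeta^T\rangle_k=\operatorname{diag}\big(2A,\ u_2E\dot g(U)^2\big)+O_p(\omega/h). \tag{11}
$$

Its limit is invertible, since $A$ is positive definite. The right side of the normal equations is $O_p(\omega)$, by (7), (8) and Lemma 3(c). Hence $x=O_p(\omega)$.

In the first block of these equations we may now replace $d_k$ by $\dot g_k$ and the Gram matrix by its limit. Lemma 3(b) gives $n^{-1}\sum_k\dot g_kP^T\langle(Z-Z_k)X^T\rangle_k=D^T+O_p(\kappa)$. Thus

$$
2Ax_1+D^T(\vartheta^+-\vartheta)\doteq n^{-1}\sum_k\dot g_kP^T\langle(Z-Z_k)\hat\rho\rangle_k.
$$

Since $\langle\hat\rho\rangle_k=0$, we may replace $Z-Z_k$ on the right by $Z-\mu_{Zk}$. But $\langle t^l(Z-\mu_{Zk})\rangle_k=\mathcal O(\kappa)$ for $l=0,1,2$. So the three terms $\tilde c_k$, $\tilde d_kt$ and $\frac12h^2\ddot g_kt^2$ in $\hat\rho$ contribute only $O_p(\omega^2/h)$. By (7), what remains is

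$$
n^{-1}\sum_k\dot g_kP^T\big\langle(Z-\mu_{Zk})\{e-\dot g_k(Z-Z_k)^TP\gamma-X^T\vartheta\}\big\rangle_k\doteq n^{-1}\sum_iV_i\bar\eta_i-A\gamma-D^T\vartheta.
$$

For the noise we used Lemma 3(d), componentwise, with $(\phi,\psi)=(\dot g,Z)$ and $(\dot g\mu_Z,1)$. For the other two terms we used Lemma 3(b).

*Step 4.* Since $x_2/h=O_p(\omega/h)=o_p(1)$, the vector $\beta'$ is a positive multiple of $\beta+Px_1+O_p(\omega^2/h)$. This has norm $1+O_p(\omega^2/h)$, because $\beta^TPx_1=\gamma^Tx_1$. Hence $\gamma^+-\gamma\doteq x_1$, which gives the second block of (6). ∎

### A.4 Proof of Theorem 1

*Contraction.* Put $\|x\|_H^2=x^THx$. For $x\ne0$ and $y=L^{-1}Hx$,

$$
\|x\|_H^2-\|x-y\|_H^2=y^T(L+L^T-H)y=y^T\operatorname{diag}(2\Gamma_1-\Sigma,\,3A)\,y>0,
$$

since $\Gamma_1\ge\Sigma>0$. Thus $\mathrm{Id}-L^{-1}H$ has operator norm less than one for $\|\cdot\|_H$.

Assume (A7)(a). Choose $\delta_n=o(h)$ with $h^2=o(\delta_n)$ and $\Delta^{(0)}=o_p(\delta_n)$. Put $\Delta_*=H^{-1}\xi_n$, which is $O_p(h^2)$. On the ball $|\Delta|\le\delta_n$,

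$$
|\Delta|^2/h\le2|\Delta-\Delta_*|^2/h+2|\Delta_*|^2/h=o_p(1)|\Delta-\Delta_*|+o_p(n^{-1/2}).
$$

By Lemma 4 there are a constant $\lambda<1$ and variables $\epsilon_n=o_p(n^{-1/2})$ such that, with probability tending to one,

$$
\|\Delta^+-\Delta_*\|_H\le\lambda\|\Delta-\Delta_*\|_H+\epsilon_n\qquad\text{for all }|\Delta|\le\delta_n.
$$

By induction, the $T$th iterate satisfies

$$
\|\Delta^{(T)}-\Delta_*\|_H\le\lambda^T\|\Delta^{(0)}-\Delta_*\|_H+\epsilon_n/(1-\lambda).
$$

The right side is $o_p(\delta_n)$ uniformly in $T$, so the iterates stay in the ball and the induction is valid. Since $T_n/\log n\to\infty$,

$$
\hat\Delta=\begin{pmatrix}B_\theta\\B_\gamma\end{pmatrix}+n^{-1}\sum_iH^{-1}Q_i\bar\eta_i+o_p(n^{-1/2}). \tag{12}
$$

The same expansion holds for the preceding iterate.

*The start (A7)(b).* It suffices to show that one sweep leads to case (a). Put $\omega'=|\gamma|+h^2+(nh)^{-1/2}+\kappa|\vartheta|$. At the starting point $\kappa=O_p(h)$, so $\omega'=o_p(h)$.

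Formula (7) holds for every $\vartheta$, and $\mu_X\equiv0$ gives $\langle t^lX\rangle_k=\mathcal O(\kappa)$. Hence (8) and (11) hold with $\omega'$ in place of $\omega$, and (10) gives $\vartheta^+=O_p(\omega')$. The response in Step 3 is $\hat\rho_{ki}$ with $\vartheta^+$ substituted for $\vartheta$ in (7). Therefore $x=O_p(\omega')$, and Step 4 gives $\Delta^+=o_p(h)$.

*Part (i).* This follows from (12), since $\hat\beta-\beta_0=P\hat\gamma+O_p(h^4)$.

*Part (ii).* Apply (9) at the center $Z_0=z$ and insert (12). The remainder in (9) and the random part of (12) are both $o_p\{(nh)^{-1/2}\}$. By Lemma 3(c), up to an error of the same order, $\langle e\rangle_0$ equals $\sum_iW_{0i}\bar\eta_i$ with the weights evaluated at $\gamma=0$. By (5),

$$
nh\sum_iW_{0i}^2\to v_0/f(u),\qquad\max_iW_{0i}=O\{(nh)^{-1}\}.
$$

The $\bar\eta_i$ are independent and identically distributed, with finite variance, and are independent of these weights. Lindeberg's theorem, applied given the $U_i$, proves (ii).

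*Part (iii).* Subtract from (10) its grid average. The terms $\tilde c_i$ cancel, leaving

$$
\hat\alpha(s)-\alpha_0(s)=B(s)-\bar B+\hat\vartheta+\Gamma_1^{-1}n^{-1}\sum_iX_i\{\eta_i(s)-\bar\eta_i\}+o_p(n^{-1/2}). \tag{13}
$$

Now insert (12). Joint weak convergence follows from the multivariate central limit theorem and the tightness provided by (A1). ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Under (3), $H=\operatorname{diag}(\Gamma_1,A)$ and $E\{X\ddot g(U)\}=0$. Thus

$$
B_\gamma=0,\qquad B_\theta=\bar B,\qquad \ell_\gamma=A^{-1}V,\qquad\ell_\theta=\Gamma_1^{-1}X.
$$

Since $Z-\mu_Z(U)$ is orthogonal to $\beta_0$, we have $G_j=P_jA_jP_j^T$ and $G_j^+=P_jA_j^{-1}P_j^T$. Parts (i) and (ii) now follow from Theorem 1. In Theorem 1(iii), the summand becomes $\Gamma_1^{-1}X_i\eta_i(s)$ and the centering becomes $B(s)$. Lemma 2 then gives (iii).

For the converse, integrate the limit process of Theorem 1(iii) against $\pi$. The result has covariance

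$$
\sigma_{jj}^2E(\ell_\theta\ell_\theta^T)=\sigma_{jj}^2(\Sigma-DA^{-1}D^T)^{-1}.
$$

The published covariance would give $\sigma_{jj}^2\Gamma_1^{-1}$. However,

$$
\Gamma_1-(\Sigma-DA^{-1}D^T)=E\{\mu_X(U)\mu_X(U)^T\}+DA^{-1}D^T,
$$

which vanishes only under (3). ∎

*Proof of Corollary 2.* Adding a constant to the current intercept subtracts it from every $c_k$, adds it to the next intercept, and changes nothing else. Before each sweep we may therefore reset the intercept so that $X^T\vartheta=X^{\circ T}\vartheta_*$, where $\vartheta_*$ omits the first coordinate.

Lemma 4 still applies, and the first row and column of $H$ are zero. In (6), subtract $EX_*$ times the first equation from the next $p-1$ equations, and discard the first. The result is (6) for the covariate $X^\circ$. Also, the last $p-1$ entries of $\Gamma_1^{-1}X$ form the vector $\operatorname{Var}(X_*)^{-1}X^\circ$, so the corresponding rows of (13) are those for $X^\circ$. The arguments of Section A.4 for (i) and (iii) now apply unchanged. ∎
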